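\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath}

\newcommand\id{\operatorname{id}}
\newcommand\diag{\operatorname{diag}}
\newcommand\tr{\operatorname{tr}}
\newcommand\med{\operatorname{med}}
\newcommand\pr{\operatorname{pr}}
\newcommand\N{{\mathbb N}}
\newcommand\Z{{\mathbb Z}}
\newcommand\R{{\mathbb R}}
\newcommand\K{\mathcal K}
\newcommand\Ki{\mathcal K_\infty}
\newcommand\D{\mathcal D}
\newcommand\In{\mathcal N}
\newcommand\nrm[1]{\|#1\|_\infty}
\renewcommand\labelenumi{(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\par\smallskip\noindent\textbf{#1.} }{\hfill$\square$\par\medskip}

\title{Mutual Stabilization of Unstable Discrete-Time Systems}
\author{Claude}
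\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when unstable discrete-time systems can stabilize one another. Each subsystem receives an additive coupling that is memoryless, time-invariant, and depends only on the states of other subsystems. For couplings differentiable at the origin, a trace condition excludes the stabilization of any number of copies of $x^+=2x$. We show that this obstruction disappears without differentiability. Any $N\geq 60d+3$ globally Lipschitz subsystems of dimension at most $d$ admit globally Lipschitz couplings on the complete graph under which all undisturbed solutions vanish after eleven steps. The network is exponentially input-to-state stable (ISS), and it satisfies the relaxed small-gain condition of Geiselhart and Wirth with horizon eleven and zero internal gains. We also treat linear subsystems on a prescribed graph, assuming that no subsystem on a cycle has matrix $0$, $I$ or $-I$. Here linearly bounded, possibly discontinuous couplings achieve exponential ISS if and only if every subsystem that is not Schur stable lies on a cycle.
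\end{abstract}

\begingroup
\small\textbf{Keywords:} input-to-state stability, small-gain conditions, discrete-time nonlinear systems, large-scale interconnections, dead-beat stabilization
\endgroup

\section{Introduction}

Small-gain theorems derive input-to-state stability (ISS) of a network from estimates for its components. In their classical form \cite{JTP94,JW01,DRW07} every component is ISS, and its neighbors are regarded as disturbances. In discrete time this assumption can be dropped by comparing states that are $M$ steps apart. This was done for systems without inputs in \cite{GL15,GLW15}, and for systems with inputs by Geiselhart and Wirth \cite{GW16}, whose relaxed small-gain condition is necessary and sufficient for exponential ISS. Later work covers closed sets \cite{NGGRW18}, infinite networks \cite{NMW20} and distributed predictive control \cite{NS26}.

The gain in generality comes from networks whose subsystems are unstable in isolation and are held in check by their neighbors, see \cite[Remark~5.2]{GW16}. The cited results take such a network as given. They do not say how far the effect reaches. We therefore ask: \emph{how unstable may the subsystems be, if they are to stabilize one another?} To make the question precise, we fix the subsystems and add to each of them a function of the current states of the others. There is no self-feedback, no memory and no clock.

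For linear couplings the answer is restrictive, since couplings do not change the trace of the system matrix. By a theorem of Mirsky \cite{Mir58}, scalar systems $x_i^+=a_ix_i$ can be stabilized in this way if and only if the mean of the $a_i$ lies in $(-1,1)$. The introductory linear example of \cite[Section~5]{GW16}, with $a_1=1.5$ and $a_2=-1$, is of this kind. Linear stabilizing interconnections of two subsystems are studied in \cite{DWH07}. Delayed couplings can stabilize unstable maps, subject to an odd-number restriction \cite{Kon03}, and time-varying gains overcome several limitations of constant ones \cite{AM81,AW05}. These last two remedies need memory or a clock.

We show that nonlinear couplings need neither. Our first result, Theorem~\ref{theo:lip}, applies to arbitrary globally Lipschitz subsystems of dimension at most $d$. If there are at least $60d+3$ of them and all links are available, then globally Lipschitz couplings drive every undisturbed solution to zero in eleven steps. Neither number depends on how unstable the subsystems are. For this horizon the number of subsystems has to grow linearly with $d$. The proof rests on a way of simulating self-feedback by weighted medians of other variables.

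Our second result, Theorem~\ref{theo:graph}, applies to linear subsystems on a prescribed graph, provided that no subsystem on a cycle has matrix $0$ or $\pm I$. We allow discontinuous, linearly bounded couplings, as does the framework of \cite{GW16}. Exponential ISS can then be achieved exactly when each subsystem that is not Schur stable lies on a cycle. In particular, any two exponentially unstable linear systems can stabilize each other. To the best of our knowledge, both theorems are new even for copies of $x^+=2x$.

Some ideas in the proofs are borrowed. The use of the state as a communication channel goes back to Witsenhausen \cite{Wit68}. Medians are analyzed by threshold decomposition \cite{FCG84}, and Lemma~\ref{lem:word} adapts the nullification argument of Artstein and Weiss \cite{AW05}. Gadouleau and Richard \cite{GR16} construct nilpotent maps with a given interaction graph over finite alphabets. In their setting the local dynamics are not prescribed, and robustness is not an issue.

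The paper is organized as follows. Section~\ref{sec:prel} fixes notation, and Section~\ref{sec:prob} states the problem together with its elementary obstructions. Lipschitz couplings are constructed in Section~\ref{sec:lip}, and prescribed graphs are treated in Section~\ref{sec:graph}. Section~\ref{sec:ex} gives two explicit examples. Two auxiliary lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation and conventions}

We write $[v]_l$ for the $l$th entry of a vector $v$, and $|\cdot|$ for the maximum norm and the induced matrix norm. For a sequence $u$ we put $\nrm{u}=\sup_k|u(k)|$. The classes $\K$ and $\Ki$ of comparison functions have their usual meaning. A matrix is \emph{Schur stable} if its spectral radius is less than one. A function $\R\to\R$ is \emph{monotone} if it is nondecreasing or nonincreasing.

A \emph{graph} $\D$ is a directed graph on $\{1,\dots,N\}$ without loops. The set of in-neighbors of $i$ is $\In_i$, so that $i\notin\In_i$. Walks and cycles are directed. The graph is \emph{complete} if $\In_i$ contains all $j\neq i$, for every $i$.

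\subsection{Stability and small-gain conditions}

Let $x(k,\xi,u)$ be the solution of
\begin{equation}\label{eq:oas}
x(k+1)=G(x(k),u(k)),\qquad x(0)=\xi\in\R^n .
\end{equation}
The system is \emph{0-GAS} if the origin is globally asymptotically stable for $u=0$. It is \emph{exponentially ISS} (expISS) if there are $C\geq1$, $\kappa\in[0,1)$ and $\gamma\in\K$ such that
\[
|x(k,\xi,u)|\leq C\kappa^k|\xi|+\gamma(\nrm u)
\]
for all $k$, all $\xi$ and all bounded $u$. We use the following special case of \cite[Theorem~4.4]{GW16}.

\begin{lemma}\label{lem:finite}
Suppose that there are $L,\gamma>0$, $c\in[0,1)$ and $M\geq 1$ with $|G(\xi,\mu)|\leq L(|\xi|+|\mu|)$ and $|x(M,\xi,u)|\leq c|\xi|+\gamma\nrm u$ for all $\xi,\mu,u$. Then \eqref{eq:oas} is expISS.
\end{lemma}

Now split the state as $x=(x_1,\dots,x_N)$ with $x_i\in\R^{n_i}$, $n_i\geq1$. The \emph{relaxed small-gain condition with horizon $M$} asks for functions $\mathcal V_i$, bounded above and below by $\Ki$-functions of the norm, such that
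\begin{equation}\label{eq:sg}
\mathcal V_i(x_i(M,\xi,u))\leq\max_j\gamma_{ij}(\mathcal V_j(\xi_j))+\gamma_{iu}(\nrm u).
\end{equation}
Here $\gamma_{iu}\in\K\cup\{0\}$, and the internal gains $\gamma_{ij}\in\Ki\cup\{0\}$ must compose to a function smaller than $\id$ along every closed sequence of indices. In particular, $\gamma_{ii}<\id$. By \cite[Theorem~5.9]{GW16}, every expISS system satisfies this condition for some $M$, with norms as $\mathcal V_i$ and linear $\gamma_{ij}$.

\section{Problem statement}\label{sec:prob}

We are given $N$ subsystems, described by maps $f_i:\R^{n_i}\to\R^{n_i}$ with $f_i(0)=0$, and a graph $\D$. With $n=\sum_in_i$, we study the network
\begin{equation}\label{eq:net}
x_i(k+1)=f_i(x_i(k))+h_i(x(k))+u_i(k),\qquad i\in\{1,\dots,N\},
\end{equation}
where $u=(u_1,\dots,u_N)$ is a disturbance. Its right-hand side is denoted by $G$.

\begin{definition}
A map $h=(h_1,\dots,h_N):\R^n\to\R^n$ is a \emph{coupling on $\D$} if $h(0)=0$ and each $h_i$ depends only on the states $x_j$ with $j\in\In_i$. It is \emph{pairwise} if $h_i(x)=\sum_{j\in\In_i}h_{ij}(x_j)$, and \emph{linearly bounded} if $|h(x)|\leq L|x|$ for some $L$ and all $x$.
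\end{definition}

The problem is to find a coupling that makes \eqref{eq:net} expISS. Setting the other states and the input to zero gives back $x_i^+=f_i(x_i)$, whatever the coupling. For $M=1$, the estimate \eqref{eq:sg} would thus imply $\mathcal V_i\circ f_i\leq\gamma_{ii}\circ\mathcal V_i$, and hence stability of this subsystem. So a network with an unstable subsystem can satisfy the small-gain condition only with $M>1$.

There are two elementary obstructions.

\begin{proposition}\label{prop:obs}
Let $h$ be a coupling on $\D$ for which \eqref{eq:net} is 0-GAS.
\begin{enumerate}
\item If $i$ lies on no cycle of $\D$, then $x_i^+=f_i(x_i)$ is 0-GAS.
\item If $h$ and all $f_i$ are differentiable at the origin, then $|\sum_i\tr Df_i(0)|\leq n$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $U$ be the set of vertices from which a walk of positive length leads to $i$. Then $i\notin U$, and $U$ contains $\In_i$ as well as the in-neighbors of its own elements. If $u=0$ and $\xi_j=0$ for all $j\neq i$, the states in $U$ remain zero. Hence $x_i(k+1)=f_i(x_i(k))$.

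(ii) The Jacobian of $G(\cdot,0)$ at the origin has the diagonal blocks $Df_i(0)$. If its trace exceeds $n$ in modulus, it has an eigenvalue outside the closed unit disc. The origin is then unstable by the principle of linearized instability.
\end{proof}

\begin{remark}\label{rem:ct}
In continuous time the trace obstruction survives for Lipschitz couplings. The vector field $\dot x_i=A_ix_i+h_i(x)$ has divergence $\sum_i\tr A_i$ almost everywhere. By Liouville's formula, asymptotic stability requires this number to be negative. The next theorem therefore has no continuous-time counterpart.
\end{remark}

\section{Mutual Stabilization by Lipschitz Couplings}\label{sec:lip}

We begin with the complete graph. Here globally Lipschitz subsystems need no further assumption, as long as there are enough of them.

\begin{theorem}\label{theo:lip}
Let $f_1,\dots,f_N$ be globally Lipschitz, let $n_i\leq d$ for all $i$, and let $N\geq60d+3$. Then there are a globally Lipschitz coupling on the complete graph and a constant $\gamma>0$ such that
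\begin{equation}\label{eq:dead}
|x(11,\xi,u)|\leq\gamma\nrm u
\end{equation}
for all $\xi$ and $u$. In particular, \eqref{eq:net} is expISS and satisfies \eqref{eq:sg} with $M=11$, $\mathcal V_i=|\cdot|$ and $\gamma_{ij}=0$. If all $f_i$ are linear, the coupling is continuous and piecewise linear.
\end{theorem}

Let us explain the idea. If several subsystems add up their next values, the instability is concentrated in this common sum. The differences between their states then become registers that can be written at will. These registers could hold a predictor for another group of subsystems. However, a predictor has to read its own state, and a register cannot. The following lemma removes this difficulty. It uses the map
\begin{equation}\label{eq:Phi}
\Phi:\R^5\to\R^5,\qquad\Phi(r_1,\dots,r_5)=\bigl(r_2,\,r_3,\,r_4,\,r_5,\,\med(r_1,r_2,r_3,r_3,r_4)\bigr),
\end{equation}
where $\med$ is the median. Note that $[\Phi(r)]_l$ does not depend on $r_l$, and that $\Phi$ fixes vectors with equal entries.

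\begin{lemma}\label{lem:loop}
Let $\Psi:\R^d\times\R^\nu\to\R^d$ be globally Lipschitz with $\Psi(0,0)=0$. There are a globally Lipschitz map $\Lambda:\R^{10d}\times\R^\nu\to\R^{10d}$ with $\Lambda(0,0)=0$, and a linear map $\pi:\R^{10d}\to\R^d$ depending only on $d$, with the following properties.
\begin{enumerate}
\item For each $l$, the entry $[\Lambda(z,X)]_l$ does not depend on $[z]_l$.
\item If $z(k+1)=\Lambda(z(k),X(k))$ for all $k\geq0$, with an arbitrary sequence $X(\cdot)$, then $\sigma=\pi z$ satisfies $\sigma(k+1)=\Psi(\sigma(k),X(k))$ for all $k\geq8$.
\item If, in this situation, $\sigma(k)=\sigma(k+1)=0$ for some $k\geq8$, then $z(k+1)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L$ be a Lipschitz constant of $\Psi$. Write $z=(p^1,q^1,\dots,p^d,q^d)$ with $p^c,q^c\in\R^5$, and define $[\pi z]_c=[p^c]_1+[q^c]_1$. Let $\pi_{c,t}z$ be the vector $\pi z$ with its $c$th entry replaced by $t\in\R$. It depends on neither $p^c$ nor $q^c$. The function
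\[
\psi_c(t;z,X)=[\Psi(\pi_{c,t}z,X)]_c+Lt
\]
is nondecreasing in $t$. We define $\Lambda$ by the updates
\begin{equation}\label{eq:Lambda}
[p^c]_l^+=\psi_c\bigl([\Phi(p^c)]_l+[q^c]_1;\,z,X\bigr),\qquad
[q^c]_l^+=-L\bigl([p^c]_1+[\Phi(q^c)]_l\bigr).
\end{equation}
This map is globally Lipschitz, vanishes at the origin, and satisfies (i).

Fix a solution. At each time $k$, the vector $p^c(k+1)$ arises from $\Phi(p^c(k))$ by applying one monotone function to all five entries. The same holds for $q^c$. By Lemma~\ref{lem:median}, each of $p^c(k)$ and $q^c(k)$ has five equal entries for $k\geq8$. For these $k$ and all $l$, \eqref{eq:Lambda} becomes
\[
[p^c(k+1)]_l=[\Psi(\sigma(k),X(k))]_c+L[\sigma(k)]_c,\qquad[q^c(k+1)]_l=-L[\sigma(k)]_c .
\]
Adding the two equations gives (ii), and then (iii) is immediate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:lip}]
Divide the subsystems into three clusters, indexed by $b\in\Z/3\Z$, each with at least $20d+1$ members. Let $X_b$ be the state of cluster $b$. Let $\iota_i:\R^{n_i}\to\R^d$ append zeros, let $\pr_i:\R^d\to\R^{n_i}$ keep the first $n_i$ entries, and put
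\[
F_b(X_b)=\sum_{i\text{ in cluster }b}\iota_if_i(x_i).
\]

In each cluster select a reference subsystem $o$, and two disjoint lists $i_1,\dots,i_{10d}$ and $j_1,\dots,j_{10d}$ of further members. The \emph{registers} $y_b=Y_bX_b$ and $z_b=Z_bX_b$ in $\R^{10d}$ are
\[
[y_b]_l=[x_{i_l}]_1-[x_o]_1,\qquad[z_b]_l=[x_{j_l}]_1-[x_o]_1 .
\]
For $s\in\R^d$ and $y,z\in\R^{10d}$, define the cluster state $E_b(s,y,z)$ as follows. Set $x_i=\pr_is$ for all members $i$. Then add $[y]_l$ to the first entry of $x_{i_l}$, and $[z]_l$ to the first entry of $x_{j_l}$. The map $E_b$ is linear, and
\begin{equation}\label{eq:read}
Y_bE_b(s,y,z)=y,\qquad Z_bE_b(s,y,z)=z .
\end{equation}

Let $\Lambda_b$ and $\pi$ be given by Lemma~\ref{lem:loop} for the map
\[
\Psi_b(\sigma,X)=F_b(X)-F_b\bigl(E_b(\sigma,Y_bX,Z_bX)\bigr).
\]
Define the following functions of $x$:
\[
w_b=\Lambda_{b-1}(z_b,X_{b-1}),\qquad v_b=-F_b\bigl(E_b(\pi z_{b+1},\,z_{b-1},\,y_{b+1})\bigr).
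\]
The undisturbed network is defined by
\begin{equation}\label{eq:closed}
X_b^+=E_b\bigl(F_b(X_b)+v_b,\;w_{b-1},\;w_b\bigr).
\end{equation}

We check that \eqref{eq:closed} has the form \eqref{eq:net}. Let $i$ belong to cluster $b$. Then $\pr_iF_b(X_b)-f_i(x_i)$ does not depend on $x_i$. The functions $v_b$ and $w_{b-1}$ involve only the other two clusters. Finally, $w_b$ enters the update of $x_i$ only if $i=j_l$ for some $l$, and then only through $[w_b]_l$. In this case $x_i$ affects the arguments of $\Lambda_{b-1}$ only through $[z_b]_l$, which is irrelevant by Lemma~\ref{lem:loop}(i). Thus \eqref{eq:closed} defines a coupling. It is globally Lipschitz, and for linear $f_i$ it is composed of linear maps and medians.

Consider a solution of \eqref{eq:closed}. Put $\sigma_b=\pi z_{b+1}$ and $s_b(k+1)=F_b(X_b(k))+v_b(x(k))$. By \eqref{eq:read}, for all $k\geq1$ we have
\begin{equation}\label{eq:copy}
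y_b(k)=z_{b-1}(k),\qquad X_b(k)=E_b(s_b(k),y_b(k),z_b(k)).
\end{equation}
The first identity, applied to $b$ and to $b+1$, shows that $v_b=-F_b(E_b(\sigma_b,y_b,z_b))$ at these times. Hence
\[
s_b(k+1)=\Psi_b(\sigma_b(k),X_b(k)),\qquad k\geq1 .
\]
On the other hand, $z_{b+1}(k+1)=\Lambda_b(z_{b+1}(k),X_b(k))$ for all $k\geq0$. Lemma~\ref{lem:loop}(ii) therefore gives $\sigma_b(k)=s_b(k)$ for $k\geq9$. By the second identity in \eqref{eq:copy}, this implies $\Psi_b(\sigma_b(k),X_b(k))=0$ for $k\geq9$. So $s_b(k)=\sigma_b(k)=0$ for $k\geq10$. Lemma~\ref{lem:loop}(iii) now yields $z_b(11)=0$ for all $b$, and \eqref{eq:copy} gives $x(11)=0$.

If $L$ is a Lipschitz constant of $G(\cdot,0)$, comparison with the undisturbed solution proves \eqref{eq:dead} with $\gamma=1+L+\dots+L^{10}$. By Lemma~\ref{lem:finite}, the network is expISS.
\end{proof}

\begin{remark}
(i) A large network can be cut into groups of between $60d+3$ and $120d+5$ subsystems. So no subsystem needs more than $120d+4$ in-neighbors, however large $N$ is.

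(ii) Only differentiability at the origin has to be given up. Given $\eta>0$, Whitney's approximation theorem yields functions $\tilde h_i$ of $(x_j)_{j\neq i}$ that are smooth where this argument is nonzero and satisfy $|\tilde h_i(x)-h_i(x)|\leq\eta|x|$. Treat the difference as an input in \eqref{eq:dead}. For small $\eta$ we obtain $|x(11,\xi,u)|\leq\frac12|\xi|+\tilde\gamma\nrm u$, so that $\tilde h$ still achieves expISS.
\end{remark}

We have not tried to optimize the constants in Theorem~\ref{theo:lip}. The next result shows that, for a fixed horizon, the linear dependence on $d$ cannot be improved.

\begin{proposition}
Let $f_1=2\id$ on $\R^d$, and let $f_2,\dots,f_N$ be scalar and continuous. If a continuous coupling achieves $x(M,\xi,0)=0$ for all $\xi$, then $d\leq(M-1)(N-1)$.
\end{proposition}

\begin{proof}
For $\xi=(\xi_1,0,\dots,0)$ with $|\xi_1|=1$, record the numbers $x_j(k,\xi,0)$ with $j\geq2$ and $1\leq k\leq M-1$. This defines a continuous map from a $(d-1)$-sphere to $\R^{(M-1)(N-1)}$. If $d>(M-1)(N-1)$, the Borsuk--Ulam theorem gives a point $\xi_1$ with the same image as $-\xi_1$. Along the two solutions, $h_1$ takes the same values at the times $0,\dots,M-1$. Their first components at time $M$ thus differ by $2^{M+1}\xi_1\neq0$, a contradiction.
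\end{proof}

\section{Mutual Stabilization on a Prescribed Graph}\label{sec:graph}

We now fix the graph, which may be as sparse as a single cycle. In exchange, we take linear subsystems and admit discontinuous couplings.

\begin{theorem}\label{theo:graph}
Let $f_i(x_i)=A_ix_i$, and let $\D$ be a graph. Assume that $A_i\notin\{0,I,-I\}$ for every $i$ that lies on a cycle of $\D$. Then the following are equivalent.
\begin{enumerate}
\item Some coupling on $\D$ makes \eqref{eq:net} 0-GAS.
\item The matrix $A_i$ is Schur stable for every $i$ that lies on no cycle.
\item Some pairwise, linearly bounded coupling on $\D$ makes \eqref{eq:net} expISS.
\end{enumerate}
\end{theorem}

The assumption on the $A_i$ holds whenever all subsystems are unstable in the sense of Lyapunov. In that case, mutual stabilization is possible if and only if every vertex lies on a cycle.

With a common clock, the subsystems could run through a sequence of linear gains whose product vanishes (Lemma~\ref{lem:word}). We let the order of magnitude of the state serve as the clock. Each subsystem sends its neighbors a vector that is one order of magnitude larger than its own state. This synchronizes the network. After the gains have acted, the state is known up to the disturbance, and it is cancelled in one step. The main point is to show that an unsynchronized network cannot get stuck at this last step.

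\subsection{Construction of the couplings}

Until the proof of Theorem~\ref{theo:graph} we assume that $\D$ is strongly connected, that $N\geq2$, and that $A_i\notin\{0,I,-I\}$ for all $i$.

For a family $K=(K_{ij})_{j\in\In_i}$ of matrices $K_{ij}\in\R^{n_i\times n_j}$, let $A_K$ be the block matrix with diagonal blocks $A_i$, blocks $K_{ij}$ for $j\in\In_i$, and zero blocks elsewhere. By Lemma~\ref{lem:word} there are families $K^1,\dots,K^w$ with
\begin{equation}\label{eq:word}
A_{K^w}\cdots A_{K^1}=0 .
\end{equation}
Put $P=2N+w+1$. For $m\in\Z$, let $K(m)=K^l$ if $m\equiv2N+l\pmod P$ with $1\leq l\leq w$, and let $K(m)=0$ otherwise.

Next we choose vectors $t_{ij}\in\R^{n_i}$, $j\in\In_i$, such that for every $i$
\[
\Bigl|\sum_{j\in\In_i}(\alpha_jA_i+\beta_jI)\,t_{ij}\Bigr|\geq1
\]
whenever $\alpha_j\in\{0,1\}$ and $\beta_j\in\{-1,0,1\}$ are not all zero. This is possible because $\alpha A_i+\beta I\neq0$ for every such pair $(\alpha,\beta)\neq(0,0)$. It suffices to avoid finitely many proper subspaces and then rescale. For $J\subseteq\In_i$ write $t_i(J)=\sum_{j\in J}t_{ij}$. For all $J,J',J''\subseteq\In_i$ with $J\neq\emptyset$, we obtain
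\begin{equation}\label{eq:sep}
|t_i(J)|\geq1,\qquad|A_it_i(J)+t_i(J')-t_i(J'')|\geq1 .
\end{equation}
Put $\theta_i=t_i(\In_i)$ and $\theta=(\theta_1,\dots,\theta_N)$. Fix $\varepsilon\in(0,\frac18]$ with $\varepsilon|A_i|\leq\frac18$ for all $i$.

The last parameter is a large number $R>1$. Below, $O(s)$ stands for a vector of norm at most $Cs$, where $C$ depends only on the data chosen so far. We use finitely many such constants and take $R$ sufficiently large in terms of them.

\begin{definition}
The \emph{level} of $x_j\in\R^{n_j}\setminus\{0\}$ is the integer $m$ with $R^{m-1/2}\leq|x_j|<R^{m+1/2}$. We call $x_j$
\begin{enumerate}
\item \emph{fresh} if $|R^{-m}x_j-t_j(J)|\leq\varepsilon$ for some nonempty $J\subseteq\In_j$;
\item \emph{armed} if $P$ divides $m$ and $|x_j-R^m\theta_j|\leq R^{m-2P}$.
\end{enumerate}
The \emph{stamp} of $x_j$ is $m$ if $x_j$ is fresh, and $m+1$ otherwise. The zero vector has stamp $-\infty$ and is neither fresh nor armed. We write $T(x)$ for the largest stamp of $x_1,\dots,x_N$. A state $x$ is a \emph{reset state} if all $x_j$ are armed and have the same stamp.
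\end{definition}

Armed vectors are fresh, so their stamps are multiples of $P$. With $C_0=1+\max_{j,J}|t_j(J)|$, a nonzero vector $x_j$ with stamp $\tau$ satisfies
\begin{equation}\label{eq:size}
R^{\tau-3/2}\leq|x_j|\leq C_0R^\tau .
\end{equation}
For $j\in\In_i$ we set $h_{ij}(0)=0$ and, if $x_j\neq0$ has stamp $\tau$,
\begin{equation}\label{eq:hij}
h_{ij}(x_j)=K_{ij}(\tau)\,(x_j-R^\tau\theta_j)-R^\tau A_it_{ij}+
\begin{cases}0&\text{if $x_j$ is armed,}\\ R^{\tau+1}t_{ij}&\text{otherwise.}\end{cases}
\end{equation}
By \eqref{eq:size}, this pairwise coupling is linearly bounded. If all $x_j$ have the same stamp $m$, then summing \eqref{eq:hij} gives
\begin{align}
G(x,\mu)-R^{m+1}\theta&=A_{K(m)}(x-R^m\theta)+\mu&&\text{if no $x_j$ is armed,}\label{eq:sync}\\
G(x,\mu)&=A_{K(m)}(x-R^m\theta)+\mu&&\text{if all $x_j$ are armed.}\label{eq:reset}
\end{align}

\subsection{Exponential ISS of the network}

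The first lemma shows that only a reset state can stop the clock.

\begin{lemma}\label{lem:step}
Let $x\neq0$, $T=T(x)$, $|\mu|\leq R^{T-1}$ and $x^+=G(x,\mu)$. Let $S$ be the set of all $j$ for which $x_j$ has stamp $T$.
\begin{enumerate}
\item If $x$ is not a reset state, then $T(x^+)=T+1$.
\item Suppose that $P$ does not divide $T$. If $\In_i\cap S\neq\emptyset$, then $x_i^+$ is fresh with stamp $T+1$. If $i\in S$ and $x_i$ is fresh, then $x_i^+$ has stamp $T+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J_i$ be the set of $j\in\In_i\cap S$ for which $x_j$ is not armed. By \eqref{eq:size} and \eqref{eq:hij},
\[
x_i^+=R^{T+1}t_i(J_i)+O(R^T).
\]
If $J_i\neq\emptyset$, then $x_i^+$ is fresh with stamp $T+1$, by the first inequality in \eqref{eq:sep}. If $J_i=\emptyset$, then $x_i^+$ is zero or has level at most $T$. In all cases $T(x^+)\leq T+1$.

Now let $i\in S$ with $J_i=\emptyset$, and let $x_i$ be fresh, say $|R^{-T}x_i-t_i(J)|\leq\varepsilon$ with $J\neq\emptyset$. Let $J'$ be the set of in-neighbors of $i$ that have stamp $T-1$ and are not armed. Every $j\in\In_i\cap S$ is armed and contributes $-R^TA_it_{ij}+O(R^{T-1})$ to $x_i^+$. Every $j\in J'$ contributes $R^Tt_{ij}+O(R^{T-1})$. The remaining in-neighbors and the input contribute $O(R^{T-1})$. Therefore
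\[
\bigl|R^{-T}x_i^+-A_i\bigl(t_i(J)-t_i(\In_i\cap S)\bigr)-t_i(J')\bigr|\leq\tfrac14 .
\]
Suppose in addition that $\In_i\cap S$ is a proper subset of $J$. By \eqref{eq:sep}, the vector $R^{-T}x_i^+$ then has distance at least $\frac34$ from every $t_i(J'')$, including $t_i(\emptyset)=0$. It is also $O(1)$. So $x_i^+$ has level $T$ and is not fresh. We have shown that
\begin{equation}\label{eq:stale}
\In_i\cap S\subsetneq J\quad\Longrightarrow\quad x_i^+\text{ has stamp }T+1 .
\end{equation}

To prove (ii), note that no member of $S$ is armed, so that $J_i=\In_i\cap S$. The first claim was shown above. For the second, only the case $\In_i\cap S=\emptyset$ remains, and it is covered by \eqref{eq:stale}.

To prove (i), suppose first that some member of $S$ is not armed. It has an out-neighbor $i$, and then $J_i\neq\emptyset$. Suppose next that all members of $S$ are armed. Since $x$ is not a reset state, $S$ is a proper subset of the vertex set. By strong connectivity, some $i\in S$ has an in-neighbor outside $S$. For this $i$, \eqref{eq:stale} applies with $J=\In_i$.
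\end{proof}

The second lemma shows that a reset state is reached in bounded time, and that it undoes all the preceding growth.

\begin{lemma}\label{lem:drop}
Let $\xi\neq0$, $T=T(\xi)$ and $\nrm u\leq R^{T-2P-1}$. Then $T(x(k,\xi,u))\leq T-1$ for some $k\in\{1,\dots,2P\}$.
\end{lemma}

\begin{proof}
Write $x(k)=x(k,\xi,u)$. By Lemma~\ref{lem:step}(i), we have $T(x(k))=T+k$ up to and including the first time at which $x(k)$ is a reset state. Let $q$ be the least multiple of $P$ with $q\geq T+P-1$. Then $q\leq T+2P-2$. We claim that a reset state occurs no later than time $q-T$. For the proof, assume that none occurs earlier.

At time $k_0=q-P+1-T\geq0$ the largest stamp is $q-P+1$. At the times $k_0,\dots,q-T-1$ it is not a multiple of $P$, so Lemma~\ref{lem:step}(ii) applies. Let $j$ carry the largest stamp at time $k_0$, and let $i$ be any vertex. There is a walk from $j$ to $i$ whose length $\ell$ satisfies $N\leq\ell\leq2N$: take $N$ arbitrary steps, followed by a shortest path. Traverse this walk in exactly $2N$ time steps, by pausing for one step after $2N-\ell$ of its $\ell$ edges. By Lemma~\ref{lem:step}(ii), the vertex reached along an edge is fresh and carries the largest stamp. By the same lemma, it still carries the largest stamp after one pause. Hence at time $k_0+2N$ all subsystems have the same stamp, namely $q-w$.

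By Lemma~\ref{lem:step}(ii), the stamps remain equal during the next $w$ steps. The gains used in these steps are $K^1,\dots,K^w$, in this order. From \eqref{eq:sync} and \eqref{eq:word} we obtain
\[
x(q-T)-R^q\theta=O(\nrm u).
\]
The right-hand side has norm at most $R^{q-2P}$. So $x(q-T)$ is a reset state, which proves the claim.

Let $k\leq2P-2$ be the time of the first reset state. Its stamp is $m=T+k$, and $m-2P\leq T-2$. By \eqref{eq:reset},
\[
x(k+1)=O(R^{m-2P})+u(k)=O(R^{T-2}).
\]
Every nonzero component of $x(k+1)$ thus has level at most $T-2$, and stamp at most $T-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:graph}]
Clearly (iii) implies (i), and (i) implies (ii) by Proposition~\ref{prop:obs}(i). Assume (ii). We use no edges between different strongly connected components of $\D$, so it suffices to treat each component separately. A component with one vertex is a Schur stable linear system, and hence expISS. On every other component we use the coupling \eqref{eq:hij}, with $R$ now fixed.

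Put $W(x)=R^{T(x)}$ and $W(0)=0$. By \eqref{eq:size},
\begin{equation}\label{eq:W}
R^{-3/2}W(x)\leq|x|\leq C_0W(x).
\end{equation}
As the coupling is linearly bounded, there is $c\geq1$ such that
\begin{equation}\label{eq:transient}
W(x(k,\xi,u))\leq c\,(W(\xi)+\nrm u),\qquad0\leq k\leq2P .
\end{equation}
If $W(\xi)>R^{2P+1}\nrm u$, then Lemma~\ref{lem:drop} gives $W(x(k))\leq W(\xi)/R$ for some $1\leq k\leq2P$. Otherwise \eqref{eq:transient} gives $W(x(1))\leq\gamma\nrm u$ with $\gamma=c(R^{2P+1}+1)$. By induction there are times $0=k_0<k_1<\dots$ with $k_{l+1}-k_l\leq2P$ and
\[
W(x(k_l))\leq\max\{R^{-l}W(\xi),\,\gamma\nrm u\}.
\]
If $k_l\leq k<k_{l+1}$, then $l\geq k/(2P)-1$. Applying \eqref{eq:transient} from time $k_l$ yields
\[
W(x(k))\leq c\,R^{1-k/(2P)}\,W(\xi)+c(\gamma+1)\nrm u .
\]
In view of \eqref{eq:W}, this is expISS with a linear gain.
\end{proof}

\section{Examples}\label{sec:ex}

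For identical scalar subsystems, both constructions can be replaced by short formulas.

\subsection{Twenty subsystems with piecewise linear couplings}

Let $a\in\R$, and consider twenty copies of $x^+=ax$. We label them by $(b,l,\pm)$ with $b\in\{1,2\}$ and $l\in\{1,\dots,5\}$, and write $b'=3-b$. Let $S_b$ be the sum of the ten states with first label $b$. Define $\delta_b\in\R^5$ by $[\delta_b]_l=\frac12(x_{b,l,+}-x_{b,l,-})$. With $\Phi$ from \eqref{eq:Phi}, set
\begin{equation}\label{eq:ex1}
x_{b,l,\pm}^+=a\bigl(S_b-[\delta_{b'}]_1\bigr)\pm10a\bigl(S_{b'}-[\Phi(\delta_b)]_l\bigr).
\end{equation}
The state $x_{b,l,\pm}$ enters its own update only through $aS_b$, so \eqref{eq:ex1} has the form \eqref{eq:net} with $u=0$. We have
\[
S_b^+=10a\bigl(S_b-[\delta_{b'}]_1\bigr),\qquad[\delta_b]_l^+=10a\bigl(S_{b'}-[\Phi(\delta_b)]_l\bigr).
\]
By Lemma~\ref{lem:median}, the entries of $\delta_b(8)$ are equal. Hence $[\delta_b(9)]_l=S_{b'}(9)$ for all $b$ and $l$. Both brackets in \eqref{eq:ex1} then vanish, and $x(10)=0$.

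Thus \eqref{eq:ex1} is a continuous piecewise linear map whose tenth iterate is zero. Yet its Jacobian, wherever it exists, has all diagonal entries equal to $a$, and so has spectral radius at least $|a|$.

\subsection{Two subsystems with switching couplings}

For $t\neq0$ let $\ell(t)$ be $\log_2|t|$ modulo $9$. Put $\varsigma(t)=-1$ if $t\neq0$ and $\ell(t)\in[0,\frac52]$, and $\varsigma(t)=1$ otherwise. We claim that the network
\begin{equation}\label{eq:ex2}
\begin{aligned}
x_1^+&=2x_1+2\varsigma(x_2)\,x_2+u_1,\\
x_2^+&=2x_2+2\varsigma(x_1)\,x_1+u_2
\end{aligned}
\end{equation}
is expISS. A \emph{relaxed solution} is a solution with $u=0$ in which either sign may be used for $\varsigma(t)$ if $t=0$ or $\ell(t)\in\{0,\frac52\}$. We first show that all relaxed solutions vanish at time $14$.

Call a step \emph{mixed} if both states are nonzero and the two signs differ. Such a step multiplies $x_1+\mathrm ix_2$ by $2(1\pm\mathrm i)$. Two consecutive mixed steps therefore multiply the unordered pair $\{|x_1|,|x_2|\}$ by $8$, which shifts both values of $\ell$ by $3$. A mixed step requires one of these values to lie in $[0,\frac52]$. Each of them does so for at most one of the shifts $0,3,6$. So one of the first five steps is not mixed, and after it $x_2=sx_1$ with $s=\pm1$.

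From such a nonzero state, a step with both signs equal to $-s$ leads to zero. A step with both signs equal to $s$ multiplies the state by $4$ and shifts $\ell$ by $2$. Unless zero is reached or a mixed step occurs first, after at most four steps we have $\ell\in(0,2]$ if $s=1$, and $\ell\in(\frac52,9)$ if $s=-1$. The next step then gives zero. A mixed step is possible only for $\ell=0$ or $\ell=\frac52$. Together with the following step, it leads to $(s,\ell)=(-1,3)$ or $(s,\ell)=(1,\frac{11}2)$, respectively. From these states zero is reached in one and three steps. In total, at most $5+4+2+3=14$ steps are needed.

Now take solutions of \eqref{eq:ex2} with $1\leq|\xi|\leq2^9$ and $\nrm u\to0$. Every such sequence has a subsequence that converges on $\{0,\dots,14\}$ to a relaxed solution. Since \eqref{eq:ex2} is invariant under scaling by $2^9$, there is $\eta>0$ such that $|x(14,\xi,u)|\leq\frac12|\xi|$ whenever $\nrm u\leq\eta|\xi|$. In the opposite case, the linear bound on the right-hand side gives $|x(14,\xi,u)|\leq\gamma\nrm u$ for some $\gamma$. The claim follows from Lemma~\ref{lem:finite}.

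\section{Conclusion}

We have shown that no degree of instability prevents discrete-time systems from stabilizing one another through static, time-invariant couplings. For globally Lipschitz subsystems on the complete graph, Lipschitz couplings and a horizon of eleven steps suffice once the number of subsystems is large compared with their dimensions. For linear subsystems with matrices other than $0$ and $\pm I$, and with discontinuous couplings, it is necessary and sufficient that every subsystem which is not Schur stable lie on a cycle. So the relaxed small-gain theorems cover networks whose components are all arbitrarily unstable, although such networks may be invisible to linearization.

These are existence results, and the transients and input gains of the constructions are large. We do not know the least number of copies of $x^+=2x$ that Lipschitz couplings can stabilize; by Section~\ref{sec:ex} it is at most twenty. It also remains open whether Theorem~\ref{theo:graph} extends to the three excluded matrices, or to nonlinear subsystems.

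\appendix
\section{Auxiliary lemmas}

\subsection{A median lemma}

The map $\Phi$ from \eqref{eq:Phi} produces agreement in finite time, even when it is interleaved with arbitrary monotone maps.

\begin{lemma}\label{lem:median}
Let $\varphi_k:\R\to\R$, $k\geq0$, be monotone functions, acting entrywise on $\R^5$. If $r(k+1)=\varphi_k(\Phi(r(k)))$ for all $k\geq0$, then $r(k)$ has five equal entries for all $k\geq8$.
\end{lemma}

\begin{proof}
The median of five numbers commutes with every monotone function $\varphi$, so $\Phi\circ\varphi=\varphi\circ\Phi$. Hence
\[
r(k)=\varphi_{k-1}\circ\dots\circ\varphi_0\bigl(\Phi^k(r(0))\bigr),
\]
and it suffices to show that $\Phi^8(r)$ has equal entries for every $r$. If two entries differed, we could choose a monotone $\varphi:\R\to\{0,1\}$ that separates them. Then $\Phi^8(\varphi(r))$ would have two different entries as well. So we may assume that $r\in\{0,1\}^5$.

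As $\Phi$ commutes with $t\mapsto1-t$, we identify each binary word with its complement. We choose the representative that begins with $0$, and omit this digit. For such a word the median in \eqref{eq:Phi} equals $1$ exactly when $r_3=1$ and $r_2+r_4\geq1$. On the sixteen classes, $\Phi$ therefore acts as follows:
\begin{gather*}
0101\to1010\to1011\to1001\to1101\to0100\to1000\to1111\to0000\to0000,\\
0011,\,1100\to0110\to1101,\qquad0001,\,1110\to0010\to0100,\qquad0111\to1111 .
\end{gather*}
Every class reaches $0000$, the class of the constant words, within eight steps.
\end{proof}

\subsection{Nullification by time-varying gains}

We use the matrices $A_K$ from Section~\ref{sec:graph}. As in \cite{AW05}, the state space is annihilated one vector at a time.

\begin{lemma}\label{lem:word}
Let $\D$ be strongly connected with $N\geq2$, and let $A_1,\dots,A_N$ be arbitrary. Then there are $w\geq1$ and families $K^1,\dots,K^w$ with $A_{K^w}\cdots A_{K^1}=0$.
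\end{lemma}

\begin{proof}
If all $A_i$ are nilpotent, we take all gains to be zero. Otherwise we may assume that $A_1$ is not nilpotent. The range $Y$ of $A_1^{n_1}$ is then nonzero, and $A_1$ maps it bijectively onto itself.

It suffices to show that each $x\neq0$ is mapped to zero by some product of matrices $A_K$. Indeed, applying this to a nonzero vector in the range of a given product lowers the rank of that product.

If $x_j\neq0$ for some $j\in\In_i$, then the $i$th block of $A_Kx$ can be given any value by the choice of $K_{ij}$. These choices are independent for different $i$. We first pass a nonzero value along a walk of positive length that ends in vertex $1$, and arrange that $x_1\in Y\setminus\{0\}$. From then on we set $K_{1j}=0$, so that $x_1$ stays nonzero, and we give every other block a nonzero value whenever one of its in-neighbors is nonzero. By induction on the distance from vertex $1$, all blocks are nonzero after $N-1$ further steps. In one more step, all of them can be given the value zero.
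\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AM81} B.~D.~O. Anderson and J.~B. Moore. Time-varying feedback laws for decentralized control. \emph{IEEE Trans. Automat. Control}, 26:1133--1139, 1981.

\bibitem{AW05} Z.~Artstein and G.~Weiss. State nullification by memoryless output feedback. \emph{Math. Control Signals Systems}, 17:38--56, 2005.

\bibitem{DRW07} S.~Dashkovskiy, B.~S. R\"uffer, and F.~R. Wirth. An ISS small gain theorem for general networks. \emph{Math. Control Signals Systems}, 19:93--122, 2007.

\bibitem{DWH07} Z.~Duan, J.~Wang, and L.~Huang. Special decentralized control problems in discrete-time interconnected systems composed of two subsystems. \emph{Systems Control Lett.}, 56:206--214, 2007.

\bibitem{FCG84} J.~P. Fitch, E.~J. Coyle, and N.~C. Gallagher. Median filtering by threshold decomposition. \emph{IEEE Trans. Acoust. Speech Signal Process.}, 32:1183--1188, 1984.

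\bibitem{GR16} M.~Gadouleau and A.~Richard. Simple dynamics on graphs. \emph{Theoret. Comput. Sci.}, 628:62--77, 2016. arXiv:1503.04688.

\bibitem{GLW15} R.~Geiselhart, M.~Lazar, and F.~R. Wirth. A relaxed small-gain theorem for interconnected discrete-time systems. \emph{IEEE Trans. Automat. Control}, 60:812--817, 2015.

\bibitem{GW16} R.~Geiselhart and F.~R. Wirth. Relaxed ISS small-gain theorems for discrete-time systems. \emph{SIAM J. Control Optim.}, 54:423--449, 2016. Numbering as in arXiv:1406.3224.

\bibitem{GL15} R.~H. Gielen and M.~Lazar. On stability analysis methods for large-scale discrete-time systems. \emph{Automatica}, 55:66--72, 2015.

\bibitem{JTP94} Z.-P. Jiang, A.~R. Teel, and L.~Praly. Small-gain theorem for ISS systems and applications. \emph{Math. Control Signals Systems}, 7:95--120, 1994.

\bibitem{JW01} Z.-P. Jiang and Y.~Wang. Input-to-state stability for discrete-time nonlinear systems. \emph{Automatica}, 37:857--869, 2001.

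\bibitem{Kon03} K.~Konishi. Time-delay-induced stabilization of coupled discrete-time systems. \emph{Phys. Rev. E}, 67:017201, 2003.

\bibitem{Mir58} L.~Mirsky. Matrices with prescribed characteristic roots and diagonal elements. \emph{J. London Math. Soc.}, 33:14--21, 1958.

\bibitem{NGGRW18} N.~Noroozi, R.~Geiselhart, L.~Gr\"une, B.~S. R\"uffer, and F.~R. Wirth. Non-conservative discrete-time ISS small-gain conditions for closed sets. \emph{IEEE Trans. Automat. Control}, 63:1231--1242, 2018. arXiv:1612.03710.

\bibitem{NMW20} N.~Noroozi, A.~Mironchenko, and F.~R. Wirth. A relaxed small-gain theorem for infinite networks. arXiv:2011.10876, 2020.

\bibitem{NS26} N.~Noroozi and M.~Sharifi. Distributed model predictive control via finite-step control Lyapunov functions. arXiv:2608.22382, 2026.

\bibitem{Wit68} H.~S. Witsenhausen. A counterexample in stochastic optimum control. \emph{SIAM J. Control}, 6:131--147, 1968.

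\end{thebibliography}

\end{document}
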